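# Efficient Distribution-Free Learning of Deep ReLU Networks from Exact Full-Rank Outputs

Claude

*Autonomous unpublished manuscript*

## Abstract

The GLM-tron of Kakade, Kalai, Kanade and Shamir learns a single neuron under any input distribution on the unit ball. For networks with many ReLUs, polynomial-time algorithms have needed Gaussian, symmetric or otherwise special inputs, even when the output matrix has full column rank. We show that, with exact labels, the rank condition alone is enough. If the output of a ReLU network is an unknown injective linear function of all its neurons, then the network can be learned improperly under every distribution on the unit ball, at any depth. The running time is polynomial in the dimensions and in the logarithms of the weight bound and the conditioning. This covers two-layer networks and deep residual networks with linearly independent output weights, and it extends to threshold circuits. The algorithm uses the labels only through moments of degree at most four. It therefore also tolerates small misspecification and independent additive noise with known moments, at a cost exponential in the depth.

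## 1 Introduction

A generalized linear model is a single neuron: the label is a monotone function of $w\cdot x$. Kalai and Sastry [KS09] and Kakade, Kalai, Kanade and Shamir [KKKS11] showed that such a model, with a Lipschitz link, can be learned efficiently whatever the distribution of $x$ in the unit ball. The squared loss is not convex, but this does no harm when the data really come from the model. How large can a network be before this stops being true?

For a scalar output, the known answers are discouraging. Kernel methods handle a hidden layer of sigmoids with small weights [GK19], but for ReLUs they take time exponential in the inverse accuracy [GKKT17]. Under a cryptographic assumption, any superconstant number of hidden ReLUs is already too many [DV21]. Work on wider networks has therefore concentrated on Gaussian inputs (see [ATV21, Zhe26], and [DDWZ26] for a recent account).

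Vector outputs carry more information. The basic model is $y=A\,\mathrm{ReLU}(Wx)$, where $A$ and $W$ are unknown and $A$ has full column rank. The two papers closest to this one study that model. Bakshi, Jayaram and Woodruff [BJW19] recover the weights in polynomial time from Gaussian inputs. Ge, Kuditipudi, Li and Wang [GKLW19] do so for symmetric input distributions that satisfy a non-degeneracy condition. Both algorithms separate the individual neurons. Under an arbitrary distribution the neurons need not even be identifiable, and we know of no earlier polynomial-time guarantee for that case, even with exact labels.

We give such a guarantee, and it holds at every depth. The network may be wired in any acyclic way. What we require is that every neuron be *some unknown linear function of the example* $(x,y)$. For instance, this holds for a residual network whose hidden units write to linearly independent directions. From exact labels, we learn such networks under any distribution in time polynomial in the dimensions, the depth and the logarithm of the weights (Theorem 2). In particular, any threshold circuit is efficiently learnable from an unknown injective linear mixture of its gates (Corollary 1). It has long been known that circuits become learnable when a teacher supplies the intermediate values one at a time [RS88]. Here those values are given in an unknown basis, and the learner never finds the basis.

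The algorithm rests on the fact that $\mathrm{ReLU}(z)$ is the *larger* root of $h(h-z)=0$. So each neuron gives a quadratic equation that vanishes on the data, and the fourth moments reveal the span of all such equations. We do not try to pick out the true equations from this span. We impose all of them on a semidefinite relaxation of the label, and then search for a direction in which the true label is nearly the highest point of the relaxation. This search is a convex problem. Any direction it finds can be predicted on new inputs, whether or not it corresponds to a neuron. We add it to the relaxation and repeat, and a determinant argument bounds the number of rounds.

Several ingredients have precedents. Linearizing a quadratic condition on neurons is central to [GKLW19]. Semidefinite relaxations of the quadratic description of a ReLU are used to verify networks with known weights [RSL18]. A regularized inverse moment matrix is used in [MPWHL21] to approximate a function from the moments of its graph. Reconstructing a function from low-degree moments goes back to Chow's theorem on halfspaces [Cho61], and GLM-tron also uses its labels only through the average of $yx$.

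Because it uses only moments, the algorithm tolerates some noise (Theorem 3). That guarantee is polynomial at each fixed depth. It needs either known noise moments or repeated labels, so the noise model is narrower than that of [KKKS11], which assumes only the conditional mean. Our predictor is a sequence of convex programs and not a network, and we make no claim that it is practical.

## 2 Setting

Examples $(x,y)$ are drawn i.i.d. from an arbitrary distribution on $\mathbb B_d\times\mathbb B_k$, a product of Euclidean unit balls. We write $n=d+k$.

A *network* is a finite list of gates
$$h_j(x)=\max\Big\{w_j\cdot x+\sum_{i<j}u_{ji}h_i(x),\ \ w'_j\cdot x+\sum_{i<j}u'_{ji}h_i(x)\Big\}.$$
This includes linear gates, ReLUs, leaky ReLUs and absolute values. Biases are obtained by giving $x$ a constant coordinate. We write $i\to j$ if $u_{ji}$ or $u'_{ji}$ is nonzero. The *depth* is the largest number of gates on a directed path.

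The labels *expose* the network if every gate has a *probe* $(a_j,b_j)\in\mathbb R^d\times\mathbb R^k$ such that, almost surely,
$$h_j(x)=a_j\cdot x+b_j\cdot y. \tag{1}$$
The network is *$B$-bounded*, for $B\ge1$, if the quantities
$$\|w_j\|,\quad \|w'_j\|,\quad \sum_i|u_{ji}|,\quad \sum_i|u'_{ji}|,\quad \|(a_j,b_j)\|$$
are at most $B$ for every $j$.

The target $f(x)$ consists of the first $k_0\le k$ coordinates of $y$. We assume that each of them is a gate, and we take the coordinate itself as its probe. The other coordinates are unrestricted apart from (1). The learner knows $k_0$, $B$ and a bound $L$ on the depth. It does not know the wiring, the weights or the probes.

The main example is a *full-rank network*,
$$y=f(x)=A_0x+A\,h(x),$$
where $h$ lists all the hidden gates and $A$ has linearly independent columns. The probes come from the identity $h=A^{+}(y-A_0x)$, where $A^+$ is the pseudoinverse, and we count the $k$ outputs as additional linear gates. Then $L\le k+1$. If the weights and the entries of $A_0$, $A$ and $A^+$ are at most $W$ in absolute value, then $B\le\mathrm{poly}(W,n)$.

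Two-layer networks with a full-column-rank output matrix have this form. So does the residual network
$$z_0=x,\qquad z_s=z_{s-1}+A_s\,\mathrm{ReLU}(W_sz_{s-1}),\qquad y=z_r,$$
provided that $[A_1\cdots A_r]$ has full column rank. Rescaling a label to fit it in the unit ball multiplies $B$ by at most the scale factor.

We take the inputs $x$ to be rational, and we let the learner read a label to any desired precision. Running times are also polynomial in the bit length of the inputs. The constants in $O(\cdot)$ are absolute.

## 3 The Envelope Algorithm

We first consider a deterministic problem. There are $m$ points $\xi_t=(x_t,y_t)$, and $\hat{\mathbb E}$ denotes the average over them. The algorithm receives the $x_t$ but not the $y_t$. For every monomial of degree at most four in $\xi$, it also receives a number within $\gamma$ of the average of that monomial.

**Preprocessing.** Let $\tau=2^{-\lambda}$ be the least integer power of two with $\tau^4\ge2n^2\gamma$. If $\tau>1/n$, return the zero predictor. Otherwise set $T=8k\lambda$ and round the moment estimates to the nearest multiples of $\tau^4/n^2$. Each now has error at most $\tau^4/n^2$.

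Let $\mu$ be the resulting estimate of $\hat{\mathbb E}y$. Let $H$ be $2\tau^4I$ plus the resulting estimate of the $n^2\times n^2$ matrix $H_0=\hat{\mathbb E}[(\xi\otimes\xi)(\xi\otimes\xi)^\top]$. Then
$$\|\mu-\hat{\mathbb E}y\|\le\tau^4,\qquad H_0+\tau^4I\preceq H\preceq H_0+3\tau^4I. \tag{2}$$
We write $\|z\|_M=\sqrt{z^\top Mz}$.

**The envelope.** After $l$ rounds the algorithm holds vectors $c_1,\dots,c_l\in\mathbb R^k$ and functions $g_1,\dots,g_l$, where $g_i(x)$ is a prediction of $c_i\cdot y$. Long vectors $c_i$ correspond to accurate predictions.

A *candidate label* is a random vector $Y\in\mathbb R^k$ with $\mathbb E\|Y\|^2\le1$. Its penalty at $x$ is
$$P_l(x,Y)=\frac1n\Big\|\mathbb E\big[(x,Y)\otimes(x,Y)\big]\Big\|_{H^{-1}}+\frac1{(25T)^2}\sum_{i\le l}\mathbb E\big(c_i\cdot Y-g_i(x)\big)^2 .$$
The first term is large if $Y$ violates, in expectation, a quadratic equation satisfied by the data. The second is large if $Y$ disagrees with earlier predictions. Define
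$$\psi(P)=\min_{r\in\{1,2,4,\dots,\tau^{-2}\}}\Big(\frac Pr+r\Big),\qquad G_l(x,c)=\max_Y\Big\{c\cdot\mathbb EY-\psi\big(P_l(x,Y)\big)\Big\}.$$
The function $\psi$ is a computable substitute for the square root. Only the first two moments of $Y$ matter, so the *envelope* $G_l$ is the largest of $2\lambda+1$ values of convex programs. It is a convex function of $c$.

**The search.** We look for a vector $c$ whose envelope is tight on average and which has a sizable component along a given vector $v$. Both requirements are expressed by the convex function
$$\Phi_{l,v}(c)=\max\big\{\hat{\mathbb E}\,G_l(x,c)-c\cdot\mu,\ \ 7-v\cdot c\big\}$$
on the cube $Q=[-1/\tau,1/\tau]^k$. Appendix A gives a polynomial-time routine Search with two properties:

- Any point $c$ that it returns lies in $Q\cap\frac1{2k}\mathbb Z^k$ and satisfies $\Phi_{l,v}(c)\le6$.
- It returns a point whenever $\min_Q\Phi_{l,v}\le4$.

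> **Algorithm 1: Envelope**
>
> **Input:** $x_1,\dots,x_m$, the accuracy $\gamma$, and the moment estimates.
>
> Preprocess as above and set $\Sigma:=I_k$. For $l=0,1,2,\dots$:
>
> 1. Compute a $\Sigma$-orthogonal basis $v_1,\dots,v_k$ with $\frac12\le\|v_s\|_\Sigma\le1$.
> 2. Call Search on $\Phi_{l,v}$ for each $v\in\{\pm v_1,\dots,\pm v_k\}$.
> 3. If no call returns a point, stop and output $\hat y(x)=\Sigma^{-1}\sum_{i\le l}g_i(x)\,c_i$.
> 4. Otherwise let $c_{l+1}$ be a returned point, and set $\Sigma:=\Sigma+c_{l+1}c_{l+1}^\top$.
> 5. Define $g_{l+1}(x)$ by computing an integer within $1$ of $G_l(x,c_{l+1})$, using a fixed deterministic routine, and clipping it to $[-\tau^{-2},\tau^{-2}]$.

The algorithm needs neither $B$ nor $L$.

**Theorem 1.** *Suppose that (1) holds at the points $(x_t,y_t)\in\mathbb B_d\times\mathbb B_k$, $t\le m$, for a $B$-bounded network of depth at most $L$. Given the $x_t$ and the moments of degree at most four to accuracy $\gamma\in(0,\frac12]$, Envelope runs in time $\mathrm{poly}(m,n,\log\frac1\gamma)$. Its output satisfies, for every gate $j$,*
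$$\hat{\mathbb E}\,\big|b_j\cdot(\hat y(x)-y)\big|\le(BnL)^{O(L)}\,\gamma^{1/5}.$$
*The predictor $\hat y$ is described by $O(n^4\log^2\frac1\gamma)$ bits and can be evaluated at any $x\in\mathbb B_d$ in time $\mathrm{poly}(n,\log\frac1\gamma)$.*

The error grows exponentially with the depth, but the running time depends only on $\log(1/\gamma)$. With exact labels we can afford an exponentially small $\gamma$, and this is why every depth can be handled.

## 4 Learning from Examples

Our main result follows by applying Theorem 1 to a random sample.

**Theorem 2.** *Suppose that the labels are observed exactly and expose a $B$-bounded network of depth at most $L$. Let $\rho,\varepsilon,\delta\in(0,\frac12)$ and $\Lambda=L\log(BnL)+\log\frac1{\rho\varepsilon}$. From*
$$m=O\Big(\frac{n^4\Lambda^2+\log(1/\delta)}{\varepsilon}\Big)$$
*examples, and in time polynomial in $m$, one can compute a polynomial-time predictor $\hat f$ such that, with probability at least $1-\delta$,*
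$$\Pr_x\big[\|\hat f(x)-f(x)\|>\rho\big]\le\varepsilon .$$
*In particular, full-rank networks of any depth are learnable from exact labels, under any distribution, in time $\mathrm{poly}(n,\log\frac B\rho,\frac1\varepsilon,\log\frac1\delta)$.*

No margin or genericity is assumed. Since the label may contain extra coordinates, we are free to append products of coordinates to it. This lets us handle discontinuous gates.

**Corollary 1.** *Let $h(x)\in\{0,1\}^s$ list all the gates of a threshold circuit on $\{0,1\}^d$, of any depth. Let $A\in\mathbb Z^{k\times s}$ have full column rank. Suppose that the weights, the thresholds and the entries of $A$ are integers of absolute value at most $W$, where $W\ge2$. From exact examples $(x,Ah(x))$ under any distribution, one can compute in time $\mathrm{poly}(n,\log W,\frac1\varepsilon,\log\frac1\delta)$ a predictor that, with probability at least $1-\delta$, equals $Ah(x)$ outside a set of probability $\varepsilon$.*

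We next allow the clean label $y$ to be hidden. We consider two observation models.

- **(a) Additive noise and misspecification.** We observe $y'+\zeta$. Here $y'\in\mathbb B_k$ is any random vector with $\mathbb E\|y'-y\|\le\nu$, for a known $\nu$. The noise $\zeta$ is independent of $(x,y')$, satisfies $\mathbb E\|\zeta\|^8\le B^8$, and has known moments up to order four. An example is Gaussian noise of known covariance.
- **(b) Repeated labels.** We observe four labels in $\mathbb B_k$ that, given $(x,y)$, are independent and have mean $y$. Their distribution is otherwise arbitrary and unknown. In this case put $\nu=0$.

**Theorem 3.** *Suppose that the clean labels expose a $B$-bounded network of depth at most $L$, and that we observe $m$ i.i.d. examples in model (a) or (b). Let $\delta\in(0,1)$. In time $\mathrm{poly}(m,n)$ one can compute a polynomial-time predictor $\hat f$ such that, with probability at least $1-\delta$,*
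$$\mathbb E\|\hat f(x)-f(x)\|^2\le(BnL)^{O(L)}\Big(\nu+\frac1{\sqrt{\delta m}}\Big)^{1/5}.$$

For two-layer full-rank networks we have $L=2$, so when $\nu=0$ the time and sample size are polynomial in all parameters.

There is little room to weaken the rank condition. If $z_1,\dots,z_r$ are integer-valued affine functions, then
$$\mathrm{ReLU}\Big(1-\sum_{i\le r}\mathrm{ReLU}(1-z_i)\Big)$$
is the indicator of the event that every $z_i\ge1$. So networks whose output matrix has rank deficiency $r$ include intersections of $r$ halfspaces. Learning these is hard for every $r=\omega(1)$, assuming local pseudorandom generators with polynomial stretch [DV21].

We do not know whether Theorem 3 holds with a single label per input and unknown noise, or whether its dependence on the depth is necessary.

## 5 Proofs

### 5.1 Proof of Theorem 1

By the choice of $\tau$ we have $\tau^4<32n^2\gamma$. If $\tau>1/n$, then $\gamma>n^{-6}/32$, and the zero predictor meets the bound because $|b_j\cdot y|\le B$. So assume $\tau\le1/n\le\frac12$. Every $c\in Q$ then has $\|c\|\le\tau^{-2}$, and (2) gives
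$$|c\cdot(\mu-\hat{\mathbb E}y)|\le1. \tag{3}$$
The basis in Step 1 satisfies $\Sigma^{-1}=\sum_s v_sv_s^\top/\|v_s\|_\Sigma^2$. Hence, for every $c$,
$$\max_s|v_s\cdot c|\ \le\ \|c\|_{\Sigma^{-1}}\ \le\ 2\sqrt k\,\max_s|v_s\cdot c|. \tag{4}$$

The first two lemmas do not use the network.

**Lemma 1.** *The algorithm accepts fewer than $T$ vectors.*

*Proof.* An accepted $c$ has $7-v\cdot c\le6$, so $\|c\|_{\Sigma^{-1}}\ge1$ by (4). Step 4 multiplies $\det\Sigma$ by $1+\|c\|_{\Sigma^{-1}}^2\ge2$. After $T$ acceptances we would have
$$2^{8k\lambda}\le\det\Sigma\le(\operatorname{tr}\Sigma/k)^k\le(1+T\tau^{-2})^k .$$
But $1+T\tau^{-2}\le9k\lambda4^\lambda<2^{8\lambda}$, since $k\le2^\lambda$, $\lambda\le2^\lambda$ and $9<2^{4\lambda}$. ∎

Since $H\succeq\tau^4I$, the first term of $P_l$ is at most $2\tau^{-2}/n$. The second is at most $4\tau^{-4}/(625T)$. So $P_l\le\tau^{-4}$ always. In this range,
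$$2\sqrt P\le\psi(P)\le3\sqrt P+1. \tag{5}$$
The lower bound is the AM-GM inequality. For the upper bound, take $r=1$ if $P\le1$, and otherwise take the least power of two that is at least $\sqrt P$.

The constant vector $y_t$ is itself a candidate label. Write $\pi_l(t)=\sqrt{P_l(x_t,y_t)}$. The next lemma shows that the true labels keep a small penalty, and that every accepted direction is predicted well.

**Lemma 2.** *After $l$ rounds, $\hat{\mathbb E}|g_i(x)-c_i\cdot y|\le25$ for all $i\le l$, and $\hat{\mathbb E}\pi_l\le2$.*

*Proof.* We use induction on $l$. Assume the first claim for $l$; it is vacuous for $l=0$. By (2),
$$\hat{\mathbb E}\|\xi\otimes\xi\|_{H^{-1}}^2=\operatorname{tr}(H^{-1}H_0)\le n^2 .$$
Subadditivity of the square root and Jensen's inequality give
$$\hat{\mathbb E}\pi_l\le\hat{\mathbb E}\sqrt{\tfrac1n\|\xi\otimes\xi\|_{H^{-1}}}+\frac1{25T}\sum_{i\le l}\hat{\mathbb E}|g_i(x)-c_i\cdot y|\le2 .$$

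Now let $c=c_{l+1}$ and $R_t=G_l(x_t,c)-c\cdot y_t$. Taking $Y=y_t$ in the definition of $G_l$ and using (5), we get $R_t\ge-3\pi_l(t)-1$. So the negative part of $R$ has average at most $7$. On the other hand, $\Phi_{l,v}(c)\le6$ and (3) give $\hat{\mathbb E}R\le7$. Therefore $\hat{\mathbb E}|R|\le21$.

Rounding in Step 5 adds at most $1$. Clipping cannot increase the error, since $|c\cdot y_t|\le\tau^{-2}$. ∎

We now use the network. The following lemma is the main step: a candidate label with small penalty that is nearly right about the inputs of a gate cannot substantially *overestimate* that gate. For a real random variable $Z$, write $\|Z\|_{L^2}=\sqrt{\mathbb EZ^2}$.

**Lemma 3.** *Fix a point $(x_t,y_t)$ and a candidate label $Y$, and put $e_i=b_i\cdot(Y-y_t)$. For every gate $j$,*
$$\mathbb Ee_j\le2B\max_{i\to j}\|e_i\|_{L^2}+4B^2\tau\sqrt{n\,P_l(x_t,Y)},$$
*where an empty maximum is $0$.*

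*Proof.* Let $p_i=(a_i,b_i)$, and define two vectors in $\mathbb R^n$ by
$$\alpha=p_j-(w_j,0)-\sum_iu_{ji}p_i,\qquad \beta=p_j-(w'_j,0)-\sum_iu'_{ji}p_i .$$
Both have norm at most $3B^2$. At each data point $\xi$, the numbers $\alpha\cdot\xi$ and $\beta\cdot\xi$ are the differences between $h_j$ and the two arguments of its maximum. So both are nonnegative and one of them is zero.

It follows that $\|\alpha\otimes\beta\|_{H_0}=0$. By (2),
$$\|\alpha\otimes\beta\|_H\le\sqrt3\,\tau^2\cdot9B^4\le16B^4\tau^2 .$$
Let $U=\alpha\cdot(x_t,Y)$ and $V=\beta\cdot(x_t,Y)$. By the Cauchy-Schwarz inequality,
$$|\mathbb E\,UV|=\big|(\alpha\otimes\beta)\cdot\mathbb E[(x_t,Y)\otimes(x_t,Y)]\big|\le16B^4\tau^2\,n\,P_l(x_t,Y). \tag{6}$$

Put $U_0=\alpha\cdot\xi_t$ and $V_0=\beta\cdot\xi_t$, so that $U_0+V_0=|U_0-V_0|$. With $\Delta=\sum_iu_{ji}e_i$ and $\Delta'=\sum_iu'_{ji}e_i$, we have
$$U=U_0+e_j-\Delta,\qquad V=V_0+e_j-\Delta' .$$
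The identity $(U+V)^2=(U-V)^2+4UV$ gives
$$\begin{aligned}
\mathbb E(U+V)\le\|U+V\|_{L^2}&\le\|U-V\|_{L^2}+2\sqrt{|\mathbb E\,UV|}\\
&\le|U_0-V_0|+\|\Delta\|_{L^2}+\|\Delta'\|_{L^2}+2\sqrt{|\mathbb E\,UV|}.
\end{aligned}$$
The left side equals $U_0+V_0+2\mathbb Ee_j-\mathbb E\Delta-\mathbb E\Delta'$. The constant terms cancel, which leaves
$$\mathbb Ee_j\le\|\Delta\|_{L^2}+\|\Delta'\|_{L^2}+\sqrt{|\mathbb E\,UV|}.$$
Each of the first two terms is at most $B\max_{i\to j}\|e_i\|_{L^2}$, and (6) bounds the third. ∎

In a given round, we measure the remaining uncertainty about gate $j$, and about its inputs, by
$$\eta_j=\|b_j\|_{\Sigma^{-1}},\qquad \bar\eta_j=\max\big\{\tau,\ \max_{i\to j}\eta_i\big\}.$$
Let $D_0=54B^2T\sqrt n$ and $D=6\sqrt k\,D_0$.

**Lemma 4.** *If $\eta_j\ge D\bar\eta_j$ for some gate $j$, then the algorithm does not stop in this round.*

*Proof.* We show that $c=b_j/(D_0\bar\eta_j)$ has $\Phi_{l,v}(c)\le4$ for one of the vectors $v$ tried in Step 2. This suffices, because $\|c\|\le1/\tau$ and so $c\in Q$.

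Fix $t$ and a candidate label $Y$, and abbreviate $P=P_l(x_t,Y)$. Recall that $\Sigma=I+\sum_ic_ic_i^\top$. Write
$$c_i\cdot(Y-y_t)=\big(c_i\cdot Y-g_i(x_t)\big)-\big(c_i\cdot y_t-g_i(x_t)\big).$$
The triangle inequality then gives
$$\sqrt{\mathbb E\|Y-y_t\|_\Sigma^2}\le2+25T\big(\sqrt P+\pi_l(t)\big)\le25T\big(\sqrt P+\pi_l(t)+1\big).$$
Since $|e_i|\le\eta_i\|Y-y_t\|_\Sigma$, Lemma 3 yields
$$\mathbb Ee_j\le D_0\,\bar\eta_j\big(\sqrt P+\pi_l(t)+1\big).$$
Dividing by $D_0\bar\eta_j$ and using the lower bound in (5), we obtain
$$c\cdot(\mathbb EY-y_t)-\psi(P)\le\pi_l(t)+1 .$$
This holds for every $Y$, so $G_l(x_t,c)-c\cdot y_t\le\pi_l(t)+1$. By Lemma 2 and (3),
$$\hat{\mathbb E}\,G_l(x,c)-c\cdot\mu\le4 .$$

Finally, $\|c\|_{\Sigma^{-1}}=\eta_j/(D_0\bar\eta_j)\ge6\sqrt k$. By (4), some $v\in\{\pm v_1,\dots,\pm v_k\}$ has $v\cdot c\ge3$, and so $7-v\cdot c\le4$. ∎

We can now prove the error bound. The algorithm stops by Lemma 1. When it does, Lemma 4 shows that $\eta_j<D\bar\eta_j$ for every gate. By induction along the network,
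$$\eta_j\le D^L\tau\quad\text{for all } j.$$

The output $\hat y(x_t)$ minimizes the nonnegative quadratic
$$J(z)=\|z\|^2+\sum_{i\le l}\big(c_i\cdot z-g_i(x_t)\big)^2 ,$$
and $J(z)=J(\hat y(x_t))+\|z-\hat y(x_t)\|_\Sigma^2$. Hence
$$\|y_t-\hat y(x_t)\|_\Sigma\le\sqrt{J(y_t)}\le1+25T\pi_l(t).$$
By Lemma 2,
$$\hat{\mathbb E}\,|b_j\cdot(\hat y(x)-y)|\le51T\eta_j\le D^{L+1}\tau .$$
Here $D=O(B^2n^2\lambda)$. Maximizing over $\lambda$ shows that $\lambda^{L+1}2^{-\lambda/5}\le(3L+3)^{L+1}$. Since $\tau^{4/5}\le(32n^2\gamma)^{1/5}$, we conclude that
$$D^{L+1}\tau\le(BnL)^{O(L)}\gamma^{1/5}.$$

The predictor is determined by $\lambda$, the matrix $H$ and the vectors $c_i$. These make up $O(n^4+kT)$ numbers of $O(\lambda)$ bits each, and $\lambda=O(\log\frac1\gamma)$. This gives the description length. The running times are established in Appendix A. ∎

### 5.2 Proofs of Theorem 2 and Corollary 1

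*Proof of Theorem 2.* Choose $\gamma$ so that the bound of Theorem 1 is at most $\rho\varepsilon/(2k)$. We can do this with $\log(1/\gamma)=O(\Lambda)$. Compute the sample moments to accuracy $\gamma$, run Envelope, and let $\hat f$ be the first $k_0$ coordinates of $\hat y$.

The probes of the target gates are coordinate vectors. Summing over these gates gives
$$\hat{\mathbb E}\|\hat f(x)-f(x)\|\le\rho\varepsilon/2 .$$
So the error exceeds $\rho$ on at most an $\varepsilon/2$ fraction of the sample.

Consider a fixed predictor whose error exceeds $\rho$ with probability greater than $\varepsilon$. By the Chernoff bound, it does this well on the sample with probability at most $e^{-\varepsilon m/8}$. There are $2^{O(n^4\Lambda^2)}$ possible outputs, so a union bound finishes the proof. This is the Occam argument of [BEHW87]. ∎

*Proof of Corollary 1.* Write $h_j=\mathbf 1[z_j\ge1]$, where $z_j$ is an affine function, with integer coefficients, of $x$ and the earlier gates. Since $z_j$ is an integer,
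$$r_j:=\max\{z_j,0\}=h_jz_j,\qquad -h_j=\max\{-r_j,-1\}.$$
So the functions $r_j$ and $-h_j$, together with the coordinates of $y=Ah$, form a network of depth at most $2s+1\le2k+1$.

Since $h=A^+y$, both $h_j$ and $z_j$ are linear in $(1,x,y)$. Hence $r_j$ is linear in $(1,x,y)\otimes(1,x,y)$. Replace each example by
$$\frac1S(1,x),\qquad\frac1S\big(y,\ (1,x,y)\otimes(1,x,y)\big),$$
where $S=\mathrm{poly}(n,W)$ is an integer that brings both vectors into the unit ball. The new labels expose the network, with target $y/S$.

By Cramer's rule, the entries of $A^+=(A^\top A)^{-1}A^\top$ are at most $(kW)^{O(k)}$ in absolute value. So $\log B$ is polynomial in $n$ and $\log W$. Apply Theorem 2 with $\rho=1/(3S)$, multiply the prediction by $S$, and round it to the nearest integer vector. ∎

### 5.3 Proof of Theorem 3

For each monomial $\chi(x,y)=x^{\kappa}y^{\sigma}$ of degree at most four, in multi-index notation, we construct a statistic $Z_\chi$ of one observed example such that
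$$|\mathbb EZ_\chi-\mathbb E\chi(x,y)|\le4\nu,\qquad \mathbb EZ_\chi^2=O(B^8). \tag{7}$$

In model (b), use a different one of the four labels for each factor of $y^\sigma$. The resulting statistic is unbiased and bounded by $1$.

In model (a), let $\tilde y=y'+\zeta$. Define $p_0=1$ and
$$p_\sigma=\tilde y^{\sigma}-\sum_{\sigma'\le\sigma,\ \sigma'\ne\sigma}\binom{\sigma}{\sigma'}\,\mathbb E[\zeta^{\sigma-\sigma'}]\;p_{\sigma'} .$$
By the binomial theorem and induction, $\mathbb E[p_\sigma\mid x,y']=(y')^{\sigma}$ and $\|p_\sigma\|_{L^2}=O(B^{|\sigma|})$. Take $Z_\chi=x^\kappa p_\sigma$. Then (7) holds because $|\chi(x,y')-\chi(x,y)|\le4\|y'-y\|$.

There are at most $(n+1)^4$ monomials. Apply Chebyshev's inequality to the sample averages of $Z_\chi-\chi(x,y)$. With probability at least $1-\delta/2$, every $\hat{\mathbb E}Z_\chi$ is within $\gamma/2$ of the clean sample moment, where
$$\gamma=8\nu+\frac{CB^4n^2}{\sqrt{\delta m}}$$
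and $C\ge1$ is an absolute constant.

If $\gamma>\frac12$, the zero predictor satisfies the theorem. Otherwise, compute these averages to accuracy $\gamma/2$ and run Envelope. Let $\hat f$ be the first $k_0$ coordinates of $\hat y$, each clipped to $[-1,1]$. Each coordinate error is now at most $2$, so Theorem 1 gives
$$\hat{\mathbb E}\|\hat f(x)-f(x)\|^2\le2k\,(BnL)^{O(L)}\gamma^{1/5}.$$

The squared error lies in $[0,4k]$. Since $\gamma\ge m^{-1/2}$, there are $2^{O(n^4\log^2m)}$ possible outputs. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$ the true error of every one of them exceeds its sample error by at most
$$O\Big(k\sqrt{\frac{n^4\log^2m+\log(2/\delta)}{m}}\Big)\le n^{O(1)}(\delta m)^{-1/10}.$$
The last inequality uses $\delta m\ge1$, which follows from $\gamma\le\frac12$. Adding the two bounds proves the theorem. ∎

## Appendix A: Running Time

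We use the following consequence of the ellipsoid method [GLS88, Theorem 4.3.13]. Let $K$ be a convex body with a polynomial-time membership test and with known inner and outer balls. Let $F$ be a convex function with a known Lipschitz bound that can be evaluated to any accuracy $\theta$ in time polynomial in $\log(1/\theta)$ and the input length. Then a point of $K$ whose value is within $\theta$ of $\min_KF$ can be found deterministically. The time is polynomial in the dimension, the encoding lengths of the balls and the Lipschitz bound, and $\log(1/\theta)$.

**Evaluating the envelope.** The pairs $(\mathbb EY,\mathbb EYY^\top)$ of candidate labels form the convex body
$$\mathcal M=\{(p,M):\ M\succeq pp^\top,\ \operatorname{tr}M\le1\}.$$
Indeed, every such pair is realized by a Gaussian vector. The body lies in a ball of radius $2$ and contains a ball of radius $1/\mathrm{poly}(k)$ around $(0,I/(2k))$. Membership can be tested exactly in polynomial time.

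Given $x$ and the values $g_i(x)$, the penalty $P_l$ is the norm of an affine function of $(p,M)$ plus an affine function. So for each $r$, the function $P_l/r+r-c\cdot p$ is convex, with Lipschitz constant $\mathrm{poly}(n,1/\tau,\|c\|)$. Minimizing it over $\mathcal M$ for each of the $2\lambda+1$ values of $r$ gives $G_l(x,c)$ to any accuracy in polynomial time.

To evaluate $\hat y(x)$, compute $g_1(x),g_2(x),\dots$ in order and store them. There are fewer than $T$ values, and each is an integer of $O(\lambda)$ bits.

**The routine Search.** The function $G_l(x,\cdot)$ is convex and $1$-Lipschitz. Also $\|\mu\|\le2$, and $\|v\|\le\|v\|_\Sigma\le1$. Hence $\Phi_{l,v}$ is convex and $3$-Lipschitz.

Find a point of $Q$ whose value is within $\frac14$ of the minimum, and round it to the nearest point of $\frac1{2k}\mathbb Z^k$. The point stays in $Q$ and moves by at most $\frac14$, so its value is now at most $\min_Q\Phi_{l,v}+1$. Evaluate $\Phi_{l,v}$ there to accuracy $\frac12$, and return the point if the result is at most $5.5$. Both properties stated in Section 3 follow.

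**The outer loop.** The matrix $\Sigma$ has rational entries of $O(\lambda)$ bits. Step 1 is Gram-Schmidt orthogonalization followed by scaling with powers of two. There are at most $T$ rounds, each with $2k$ calls to Search, so the total time is $\mathrm{poly}(m,n,\lambda)$.
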